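\documentclass[a4paper]{article}
\usepackage[section]{algorithm}
\usepackage{algorithmic}
\usepackage{a4wide,amsmath,amsthm,amsfonts}
\newtheorem{defi}{Definition}[section]
\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}{Property}[section]
\newcommand{\GO}{{\cal O}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\R}{{\cal R}}
\newcommand{\Span}{\operatorname{Span}}
\newcommand{\Dual}{\texttt{DualBasis}}
\newcommand{\Basis}{\texttt{Basis}}

\title{The Kalman form without Krylov bases}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof that the Kalman form of a linear control system with $n$
states and $\GO(n)$ inputs, over any field, can be computed deterministically
in $\GO(n^\omega\log n)$ field operations, where $\omega>2$ is an admissible
exponent for matrix multiplication. The proof follows subspaces instead of
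chains of Krylov iterates. Its only subroutine is a recursion with four matrix
products per call, which serves to shorten spanning sets, to complete a basis
and to invert it. No algorithm other than matrix multiplication is assumed.
\end{abstract}

\section{Introduction}

This note returns to a result of Pernet, Rondepierre and Villard
\cite[\S4]{PRV}: the Kalman form \cite{Kalman} of a system with $n$ states and
$\GO(n)$ inputs can be computed in $\GO(n^\omega\log n)$ field operations.
Their proof calls on the branching algorithm of Keller-Gehrig \cite[\S5]{KG},
itself built on a fast echelon form, to obtain the lexicographically maximal
Krylov basis. An LUP factorization and triangular systems then complete this
basis and produce the form. Later accounts of Keller-Gehrig's method
\cite[\S7]{JNSV}, \cite[\S3]{NS} order the iterates and maintain their rank
profile. Neiger, Pernet and Villard \cite{NPV} compute the same basis in
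$\GO(n^\omega\log\log n)$ operations by adding polynomial matrix algorithms,
and indicate how this applies to the Kalman form. Our aim is a simpler proof
of the bound of \cite{PRV}, and we do not compete with that of \cite{NPV}.

The simplification comes from the fact that the Kalman form depends on one
subspace, of which any basis will do. We keep Keller-Gehrig's alternation of
squarings and eliminations, but we allow each elimination to return arbitrary
combinations of its input vectors. There is then no chain to keep intact, no
order on the iterates and no branching: the loop is justified by one identity
between subspaces. The elimination can in turn be done by a short recursion,
without permutations or triangular systems, and one further call to it yields
both the change of basis and its inverse.

Both ingredients have close relatives. The loop has the shape of the squared
Smith iteration \cite{Smith} in factored form with column compression, a
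numerical method for the Gramians of stable systems (see the survey
\cite{Simoncini}). The recursion halves the columns as in \cite{BH,IMH}. It is
a block Gram--Schmidt process in the manner of recursive QR factorization
\cite{EG}, with a left inverse in place of the transpose so that it works over
every field.

Section \ref{sec:reach} introduces the reachable space, and section
\ref{sec:dual} the recursion. Section \ref{sec:kalman} proves the main
theorem. Section \ref{sec:refine}, on which nothing else depends, shows how to
recover the particular basis used in \cite{PRV}, and how to make the cost of
everything but the squarings $o(n^\omega\log n)$.

Throughout, $\F$ is a field, and we count arithmetic operations and zero tests
in $\F$. As is customary, we fix $2<\omega\le 3$ such that two $n\times n$
matrices can be multiplied in $\GO(n^\omega)$ operations. We write $\Span$ for
the space generated by the columns of one or several matrices. Matrices with
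no rows or no columns are allowed.

\section{The reachable space}\label{sec:reach}

Fix $A\in\F^{n\times n}$ and $B\in\F^{n\times m}$, with $n\ge2$.

\begin{defi}
For $t\ge0$, let $\R_t=\Span(B,AB,\dots,A^{t-1}B)$, so that $\R_0=0$. The
reachable space of $(A,B)$ is $\R=\R_n$, and $r$ denotes its dimension.
\end{defi}

By the Cayley--Hamilton theorem, $\R_t=\R$ for all $t\ge n$. In particular
$A\R\subseteq\R_{n+1}=\R$. Separating the exponents smaller than $s$ from the
others gives, for all $s,t\ge0$,
\begin{equation}\label{eq:split}
\R_{s+t}=\R_s+A^s\R_t .
\end{equation}
Hence, if $V$ is any matrix whose columns span $\R_t$, the columns of
$[V\,|\,A^tV]$ span $\R_{2t}$. To repeat this step, we need a way to bring the
number of columns back to at most $n$.

\section{The dual basis algorithm}\label{sec:dual}

Algorithm \ref{alg:dual} computes a basis $U$ of the column space of a matrix,
together with a left inverse $W$ of $U$. Carrying $W$ along is what keeps the
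recursion short, since $I-UW$ is then a projection with kernel $\Span(U)$.

\begin{algorithm}[htbp]
\caption{\Dual}\label{alg:dual}
\begin{algorithmic}[1]
\REQUIRE $M\in\F^{n\times k}$
\ENSURE $(U,W)$ with $\Span(U)=\Span(M)$ and $WU=I$
\IF{$k\le1$}
  \STATE if $M=0$, return the empty matrices of sizes $n\times0$ and $0\times n$
  \STATE otherwise pick a nonzero entry $\mu$ of $M$, say in row $i$, and
         return $(M,\ \mu^{-1}e_i^T)$
\ENDIF
\STATE write $M=[M_1\,|\,M_2]$, where $M_1$ has $\lfloor k/2\rfloor$ columns
\STATE $(U_1,W_1)=\Dual(M_1)$
\STATE $(U_2,W_2)=\Dual(M_2')$, where $M_2'=M_2-U_1(W_1M_2)$
\STATE return $U=[U_1\,|\,U_2]$ and
       $W=\begin{bmatrix}W_1\\ W_2-(W_2U_1)W_1\end{bmatrix}$
\end{algorithmic}
\end{algorithm}

The recursion ends in one call for each column of $M$, from left to right. We
refer to these calls as the leaves. Each leaf creates at most one column of
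$U$, and the columns of $U$ appear in the order of their creation.

\begin{theo}\label{th:dual}
Algorithm \ref{alg:dual} uses $\GO((n+k)k^{\omega-1})$ operations, and its
output satisfies:
\begin{enumerate}
\item[(i)] for each $j\le k$, the columns of $U$ created by the first $j$
leaves span the same space as the first $j$ columns of $M$;
\item[(ii)] $WU=I$.
\end{enumerate}
In particular, the columns of $U$ are a basis of $\Span(M)$.
\end{theo}

\begin{proof}
We use induction on $k$, the case $k\le1$ being immediate. The columns of
$M_2'$ and of $M_2$ agree modulo $\Span(U_1)=\Span(M_1)$, so (i) for the two
recursive calls gives (i) for $M$. From $W_1U_1=I$ we get $W_1M_2'=0$, hence
$W_1U_2=0$, and therefore
$$
WU=\begin{bmatrix}
W_1U_1 & W_1U_2\\
W_2U_1-W_2U_1(W_1U_1) & W_2U_2-W_2U_1(W_1U_2)
\end{bmatrix}
=\begin{bmatrix}I&0\\0&I\end{bmatrix}.
$$

In each of the four products, one dimension is $n$ and the other two are at
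most $k$. Cutting into blocks of size $k$, a call costs
$\GO(\lceil n/k\rceil k^\omega)=\GO((n+k)k^{\omega-1})$ apart from its
recursive calls. At depth $i$ there are at most $2^i$ calls, each on
$\GO(k/2^i)$ columns, and together they cost
$\GO((n+k)k^{\omega-1}2^{(2-\omega)i})$. The sum over $i$ is geometric because
$\omega>2$.
\end{proof}

When $W$ is not needed, we write $\Basis(M)$ for the matrix $U$.

\section{Reduction to Kalman form}\label{sec:kalman}

\begin{defi}
A Kalman form of $(A,B)$ consists of an invertible $T\in\F^{n\times n}$ and
of blocks $H,X,Y,B_1$ such that
\begin{equation}\label{eq:kalman}
T^{-1}AT=\begin{bmatrix}H&X\\0&Y\end{bmatrix},\qquad
T^{-1}B=\begin{bmatrix}B_1\\0\end{bmatrix},
\end{equation}
where $H$ is $r\times r$, $B_1$ is $r\times m$, and $r=\dim\R$.
\end{defi}

\begin{prop}\label{pr:any}
Every invertible $T$ whose first $r$ columns span $\R$ gives a Kalman form.
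\end{prop}

\begin{proof}
The first $r$ columns of $AT$ and all the columns of $B$ lie in $\R$, and
$T^{-1}$ sends each vector of $\R$ to a vector whose last $n-r$ entries are
zero.
\end{proof}

We can now prove the main theorem.

\begin{algorithm}[htbp]
\caption{\texttt{Kalman}}\label{alg:kalman}
\begin{algorithmic}[1]
\REQUIRE $A\in\F^{n\times n}$, $B\in\F^{n\times m}$
\ENSURE $r$, $T$, $T^{-1}$, and the two matrices of (\ref{eq:kalman})
\STATE $V=\Basis(B)$, \ $C=A$
\FOR{$i=1,\dots,\lceil\log_2n\rceil$}
  \STATE $V=\Basis([V\,|\,CV])$, \ then $C=C^2$
\ENDFOR
\STATE $(T,S)=\Dual([V\,|\,I_n])$
\STATE return the number of columns of $V$, and $T$, $S$, $SAT$, $SB$
\end{algorithmic}
\end{algorithm}

\begin{theo}\label{th:main}
Over any field, and for $m=\GO(n)$, algorithm \ref{alg:kalman} computes a
Kalman form of $(A,B)$ deterministically in $\GO(n^\omega\log n)$ operations.
\end{theo}

\begin{proof}
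After $i$ passes through the loop, $C=A^{2^i}$ and $V$ is a basis of
$\R_{2^i}$. Indeed this holds for $i=0$, and it is preserved by
(\ref{eq:split}) with $s=t=2^i$. On exit $2^i\ge n$, so $V$ is a basis of $\R$
and has $r$ columns. By theorem \ref{th:dual}, $T$ is a basis of $\F^n$ whose
first $r$ columns span $\R$, and $S=T^{-1}$. Property \ref{pr:any} applies.

Since $V$ never has more than $n$ columns, the algorithm consists of
$\GO(\log n)$ products and calls to \Dual{} on matrices of dimensions
$\GO(n)$. Each of them costs $\GO(n^\omega)$.
\end{proof}

The hypothesis $m=\GO(n)$ is the one made in \cite[Theorem 3.1]{PRV}. For
larger $m$, line 1 can absorb $B$ by blocks $B'$ of at most $n$ columns,
through $V=\Basis([V\,|\,B'])$ starting from an empty $V$. This and the
product $SB$ add $\GO(mn^{\omega-1})$ operations.

\section{Refinements of the algorithm}\label{sec:refine}

\subsection{Recovering the compressed Krylov matrix}

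The matrix $T$ of \cite{PRV} begins with a specific basis of $\R$. We show
that this stronger output is available from the same loop. The argument is
that of \cite{KG,JNSV,NS}, and it is the only place where the iterates have to
be ordered.

Let $b_1,\dots,b_m$ be the columns of $B$. Give the iterate $A^kb_j$ the label
$(j,k)$, and order the labels lexicographically. Call an iterate
\emph{essential} if it is not a linear combination of iterates with smaller
labels. Essential iterates have $k<n$, by the Cayley--Hamilton theorem. Taken
in order, they form a basis $\overline K$ of $\R$, which is the compressed
Krylov matrix of \cite{PRV}. Multiplying a dependence relation by $A$ shows
that
\begin{equation}\label{eq:chain}
\text{if $A^kb_j$ is not essential, neither is $A^{k+1}b_j$.}
\end{equation}

\begin{theo}
For $m=\GO(n)$, one can compute $\overline K$, and a Kalman form in which $T$
begins with $\overline K$, in $\GO(n^\omega\log n)$ operations.
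\end{theo}

\begin{proof}
By theorem \ref{th:dual}, the $j$th leaf of $\Dual(M)$ creates a column
exactly when the $j$th column of $M$ is independent of the preceding ones. In
lines 1 and 3 of algorithm \ref{alg:kalman}, replace \Basis{} by the following
operation: sort the columns by label, and keep those that are independent of
the preceding ones. It has the same cost, it returns a basis made of iterates,
and it never discards an essential iterate.

After $i$ passes, $V$ contains every essential $A^kb_j$ with $k<2^i$. This is
true for $i=0$. If $A^kb_j$ is essential and $2^i\le k<2^{i+1}$, then
$A^{k-2^i}b_j$ is essential by (\ref{eq:chain}), so that $A^kb_j$ is a column
of $CV$ in the next pass. The final $V$ is thus a basis of $\R$ that contains
$\overline K$, hence $V=\overline K$.

Let $(U,W)=\Dual([\overline K\,|\,I_n])$. By theorem \ref{th:dual},
$W\overline K=\left[\begin{smallmatrix}G\\0\end{smallmatrix}\right]$ with $G$
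upper triangular and invertible. Then $T=U\operatorname{diag}(G,I)$ begins
with $\overline K$, and $T^{-1}=\operatorname{diag}(G^{-1},I)W$. The usual
recursion on $2\times2$ blocks inverts $G$ in $\GO(n^\omega)$ operations
\cite{BH}, and property \ref{pr:any} concludes.
\end{proof}

For this $T$, the block $H$ has the polycyclic shape described in \cite{PRV}.
Indeed $A$ sends each essential iterate of $b_j$ to the next one, except for
the last, which goes to a combination of essential iterates of
$b_1,\dots,b_j$.

\subsection{Reducing the cost of the eliminations}

Algorithm \ref{alg:kalman} examines up to $2n$ vectors in each pass. As in the
classical construction of $\R_t$ one power at a time, it is in fact enough to
multiply the vectors found last. In algorithm \ref{alg:inc}, no vector is ever
removed from the basis, and at most $m+2r$ vectors are examined in all.

\begin{algorithm}[htbp]
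\caption{\texttt{IncrementalBasis}}\label{alg:inc}
\begin{algorithmic}[1]
\REQUIRE $A\in\F^{n\times n}$, $B\in\F^{n\times m}$
\ENSURE a basis $V$ of $\R$
\STATE $(V,W)=\Dual(B)$, \ $N=V$, \ $C=A$
\FOR{$i=1,\dots,\lfloor\log_2n\rfloor$}
  \STATE $M=[CN\,|\,C(CN)]$, \ then $C=C^2$
  \STATE $(N,W')=\Dual(M-V(WM))$
  \STATE $W=\begin{bmatrix}W\\ W'-(W'V)W\end{bmatrix}$, \ then $V=[V\,|\,N]$
\ENDFOR
\STATE return $V$
\end{algorithmic}
\end{algorithm}

\begin{theo}
For $m=\GO(n)$, a Kalman form can be computed with $\lfloor\log_2n\rfloor$
squarings of $n\times n$ matrices and $\GO(n^\omega(\log n)^{3-\omega})$
further operations.
\end{theo}

\begin{proof}
We claim that after $i$ passes of algorithm \ref{alg:inc}, with $s=2^i$ and
$t=2s-1$,
$$
C=A^s,\qquad WV=I,\qquad \Span(V)=\R_t=\R_{t-s}+\Span(N).
$$
This holds for $i=0$. Assuming it for $i$, equation (\ref{eq:split}) gives
\begin{align*}
\R_{t+s}&=\R_s+A^s\R_{t-s}+\Span(CN)=\R_t+\Span(CN),\\
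\R_{t+2s}&=\R_s+A^s\R_t+\Span(C^2N)=\R_{t+s}+\Span(C^2N).
\end{align*}
Thus $\R_{t+2s}=\R_t+\Span(M)$. Lines 4 and 5 repeat the last two lines of
algorithm \ref{alg:dual}. As in the proof of theorem \ref{th:dual}, they
preserve $WV=I$, and the new $N$ satisfies
$\R_t+\Span(N)=\R_t+\Span(M)$. This is the claim for $i+1$. On exit $t\ge n$,
so $V$ is a basis of $\R$, and we finish with lines 5 and 6 of algorithm
\ref{alg:kalman}.

Let $\ell=\lfloor\log_2n\rfloor$, and let $k_i$ be the number of columns of
$N$ at the start of pass $i$. These matrices $N$ are disjoint blocks of the
final $V$, so $\sum_ik_i\le n$. Apart from the squaring, each product in pass
$i$ has one dimension at most $2k_i$ and the other two at most $n$. These
products and the call to \Dual{} cost $\GO(n^2k_i^{\omega-2})$. By concavity,
$\sum_ik_i^{\omega-2}\le\ell\,(n/\ell)^{\omega-2}$, so the passes cost
$\GO(n^\omega\ell^{3-\omega})$ in addition to the squarings. The steps outside
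the loop cost $\GO(n^\omega)$.
\end{proof}

\end{document}
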